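# Counting the convex unions in a packing of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many pairs can have a convex union among $k$ full-dimensional convex polyhedra in $\mathbb R^d$ with pairwise disjoint interiors. Already in $\mathbb R^3$ all pairs can share a facet. We treat three cases. (1) In dimension $d$, fewer than $dk$ pairs have a convex union. For $d\ge2$ this is sharp up to a factor $1-\eta$ as soon as $k\ge d^{C(\eta)\log d}$. (2) When the dimension is unrestricted, the maximum is $(1+o(1))(k/2)^{3/2}$, and this asymptotic value is reached whenever $d\ge k/2$. (3) For simplices there are at most $\frac12k\log_2k$ such pairs. The first result also yields an algorithm that lists all these pairs, for polytopes given by halfspaces, with at most $dk$ convexity tests.

*Keywords:* Polyhedron; Union; Convexity; Packing; Extremal graph

## 1. Introduction

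A *packing* is a finite family of $d$-dimensional convex polyhedra in $\mathbb R^d$ whose interiors are pairwise disjoint. Two distinct members are *mergeable* if their union is convex. Bemporad, Fukuda and Torrisi [4] showed how to recognize a convex union of two polyhedra in polynomial time. Their motivation came from explicit optimal control [5], where the regions carrying one control law form a packing, and the controller is simplified by merging them.

In this paper we ask how often their test can succeed. The *merging graph* of a packing has the members as vertices and the mergeable pairs as edges. Our problem is to find the maximum number $M(k,d)$ of edges, over all packings of $k$ polyhedra in $\mathbb R^d$. The packing is not required to fill a convex set.

Work following [4] has dealt with faster tests for two polyhedra [2], with criteria and hardness for unions of many [3,9], and with optimal merging [14]. We know of no earlier study of $M(k,d)$. The closest result concerns hyperplane arrangements, where any two cells with a common facet are mergeable. There the number of such pairs is less than $dk$, by a theorem of Fukuda, Saito, Tamura and Tokuyama [12]; see also the bound for one-inclusion graphs in [16]. Those results rely on the separating hyperplanes extending through the whole family. In a general packing, sharing a facet is no restriction at all, since there are arbitrarily large packings in $\mathbb R^3$ in which every two members have a common facet (see [11]). A related density question, for polygons in space that share sides, is studied in [1].

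Theorem 3 in Section 3 shows that $M(k,d)<dk$ for all $k$ and $d$, and Section 4 turns its proof into an algorithm. Theorem 4 in Section 5 gives the dimension-free bound $(1+o(1))(k/2)^{3/2}$. In Section 6 we realize certain point–line incidence graphs as merging graphs, and conclude that

$$M(k,d)\sim (k/2)^{3/2}\quad\text{if } k\to\infty \text{ and } d\ge k/2,$$

$$M(k,d)\sim dk\quad\text{if } d\ge2 \text{ and } \log k/(\log d)^2\to\infty .$$

We do not determine the order of $M(k,d)$ between these two ranges. However, for each fixed $n$ we obtain $\Omega(d^{1-1/n}k)$ mergeable pairs with only $k=O(d^n)$ polytopes. Section 7 shows that packings of simplices are far sparser.

## 2. Preliminaries on packings

Intersecting all members of a packing with a large cube preserves every mergeable pair. We may therefore assume that the members are polytopes. The function $M(k,d)$ is nondecreasing in $k$, and also in $d$ (multiply each member by $[0,1]$). Placing copies of a packing far apart gives $M(jk,d)\ge jM(k,d)$.

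We write $P\sim Q$ if $P$ and $Q$ are mergeable. The first lemma is the non-overlapping case of the envelope theorem [4, Theorem 3].

**Lemma 1.** *If $P\sim Q$, then $P\cap Q$ is a facet of both. Every facet inequality of $P$, other than the one determining $P\cap Q$, is valid for $Q$.*

**Proof.** A hyperplane $H$ separating $P$ and $Q$ meets the interior of the polytope $K=P\cup Q$. The two closed halfspaces of $H$ cut $K$ into $P$ and $Q$. Hence $P\cap Q=K\cap H$ is a facet of both, and every other facet inequality of $P$ is one of $K$. □

We call $W(P,Q)=P\cap Q$ the *wall* of the pair, and denote its hyperplane by $H(P,Q)$. A relative interior point of the wall is interior to $P\cup Q$, so it lies in no third member. In particular, distinct neighbors of $P$ have distinct walls with $P$. We shall repeatedly use the following two facts.

* **(A)** If $Q$ and $R$ are distinct neighbors of $P$, then $R$ lies in the same closed halfspace of $H(P,Q)$ as $P$.
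* **(B)** If $P\sim Q$ lie in opposite closed halfspaces of a hyperplane $H$, then $H=H(P,Q)$.

The next lemma is our tool for proving that a union is convex.

**Lemma 2.** *Let $P$ and $Q$ be convex sets in opposite closed halfspaces of a hyperplane $H$. If some convex set $C\supseteq P\cup Q$ satisfies $C\cap H\subseteq P\cap Q$, then $P\cup Q$ is convex.*

**Proof.** A segment from $p\in P$ to $q\in Q$ contains a point $z\in C\cap H$. Then $[p,z]\subseteq P$ and $[z,q]\subseteq Q$. □

We also need two classical results on graphs.

**Theorem 1** (Triangle removal lemma [17]). *For every $\beta>0$ there is $\gamma>0$ with the following property. In every graph with $n$ vertices and at most $\gamma n^3$ triangles, some set of at most $\beta n^2$ edges meets all the triangles.*

**Theorem 2** (Blakley and Roy [6]). *A graph with $n$ vertices and average degree $D$ has at least $nD^3$ walks with three edges. That is, $\sum_u\sum_{w\sim u}\deg u\,\deg w\ge nD^3$.*

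## 3. Key theorem for given dimension

**Theorem 3.** *The members of a packing in $\mathbb R^d$ can be ordered so that, for each member, its walls with earlier members have linearly independent normals. In particular,*
$$M(k,d)\le d(k-1).$$

**Proof.** Write a member as $P=\{x: a_i^{\mathrm T}x\le\alpha_i,\ i\in I_P\}$, with one inequality for each facet. The set
$$P^\varepsilon=\{x:\ a_i^{\mathrm T}x\le\alpha_i-\varepsilon\|a_i\|_1,\ i\in I_P\}\tag{1}$$
consists of the centers of the cubes $x+[-\varepsilon,\varepsilon]^d$ contained in $P$. Fix $\varepsilon>0$ such that all the sets $P^\varepsilon$ are nonempty. Fix also a vector $c$ that is not in the span of any $d-1$ facet normals of the packing.

Minimize $c^{\mathrm T}x$ over $P^\varepsilon$. An optimal basis $B_P\subseteq I_P$ consists of $d$ inequalities that are tight at an optimal vertex $x_P$. Their normals are linearly independent, and
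$$-c=\sum_{i\in B_P}\lambda_ia_i,\qquad\lambda_i\ge0.$$
By the choice of $c$, all the $\lambda_i$ are positive. So $x_P$ is the unique minimizer even if only the inequalities of (1) indexed by $B_P$ are imposed.

Order the members by nondecreasing $c^{\mathrm T}x_P$. Suppose that $Q\sim P$ and that their wall is not indexed by $B_P$. By Lemma 1, the inequalities $a_i^{\mathrm T}x\le\alpha_i$, $i\in B_P$, hold on $Q$, and hence on the cube centered at $x_Q$. Thus $x_Q$ satisfies the inequalities of (1) indexed by $B_P$. Since $P$ and $Q$ have disjoint interiors, $x_Q\ne x_P$. It follows that $c^{\mathrm T}x_Q>c^{\mathrm T}x_P$, so $Q$ comes after $P$.

Therefore all walls of $P$ with earlier members are indexed by $B_P$. □

Charging to the $d$ inequalities of a basis is familiar from the analysis of linear programming algorithms [18]. The cube is needed here because many members may share their lowest vertex.

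**Remark 1.** Consider a complete fan of pointed cones in which any two maximal cones with a common facet have a convex union. The last maximal cone in the order of Theorem 3 is simplicial. For the fan of a hyperplane arrangement, the existence of a simplicial cone is part of Shannon's theorem [19].

## 4. Algorithm for listing the mergeable pairs

The proof of Theorem 3 tells us behind which facets to look for a partner. Let the input be a packing of $k$ rational polytopes, in minimal H-representation, with $m$ inequalities in total. One can take $c=(1,N,\dots,N^{d-1})$, where $N$ is a sufficiently large integer of polynomial encoding length.

**Algorithm 4.1.**

1. For each member $P$, find the largest $\varepsilon$ with $P^\varepsilon\ne\emptyset$, and **let** $\varepsilon$ be the least of these values;
2. **for** each member $P$ **do**
3. &emsp; Find an optimal basis $B_P$ of $\min\{c^{\mathrm T}x: x\in P^\varepsilon\}$;
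4. &emsp; **for** each $i\in B_P$ **do**
5. &emsp;&emsp; Find a relative interior point $z$ of the $i$th facet of $P$;
6. &emsp;&emsp; **if** exactly one member $Q\neq P$ contains $z$, **then** test $P\cup Q$ by [4, Algorithm 4.1], and record the pair if the union is convex;
7. &emsp; **endfor**;
8. **endfor**;
9. **return** the recorded pairs.

**Proposition 1.** *Algorithm 4.1 returns all mergeable pairs. It makes at most $dk$ convexity tests. Besides these, it solves $(d+2)k$ linear programs and uses $O(d^2km)$ arithmetic operations for membership checks.*

**Proof.** By the proof of Theorem 3, each wall is indexed by the basis of one of its two members. The point $z$ chosen in that wall lies in no third member, so the pair is tested. Steps 1 and 3 take $k$ linear programs each. Steps 5 and 6 are executed $dk$ times. Each execution takes one linear program, $m$ scalar products and at most one test. □

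## 5. Key theorem for arbitrary dimension

When $d$ is large, Theorem 3 says little. We now obtain a bound from the geometry of short cycles.

**Lemma 3.** *In a merging graph the following hold.*

(a) *There is no triangle.*

(b) *In a 4-cycle $P,Q,R,S$ we have $H(P,Q)=H(S,R)$, with $P,S$ on one side and $Q,R$ on the other.*

(c) *Two members have at most two common neighbors.*

(d) *Let $Q$ be a common neighbor of $P$ and $R$. If $P$ and $R$ lie on opposite sides of a hyperplane $H$, and each has a wall in $H$, then $H$ is $H(P,Q)$ or $H(Q,R)$.*

**Proof.** In a triangle $P,Q,R$, fact (A) would put $R$ in both closed halfspaces of $H(P,Q)$. This proves (a). In the same way, if (d) failed, $Q$ would lie in both closed halfspaces of $H$.

For (b), fact (A) puts $S$ on the side of $P$ and $R$ on the side of $Q$, and (B) applies. For (c), suppose that $Q,S,S'$ are common neighbors of $P$ and $R$. Then (b) gives $H(S,R)=H(P,Q)=H(S',R)$, although $S$ and $S'$ have distinct walls with $R$. □

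By (c), a subgraph with $a$ vertices has at most $a(a-1)$ paths with two edges. Together with the Cauchy–Schwarz inequality, this gives
$$\sum_u(\deg u)^2\le3a^2,\qquad\text{and the number of edges is at most } a^{3/2}.\tag{2}$$

This is already the right order of magnitude. It cannot give the right constant, since there are bipartite graphs satisfying (c) with $(\sqrt2+o(1))(k/2)^{3/2}$ edges [13]. We need to know that 5-cycles and 4-cycles are rare.

**Lemma 4.** *In a merging graph, a path with two edges lies in at most one 5-cycle.*

**Proof.** For $d=1$ there are no cycles, so let $d\ge2$. Let $P_0,\dots,P_4$ be a 5-cycle, with indices modulo 5. Put $W_i=W(P_i,P_{i+1})$ and $H_i=H(P_i,P_{i+1})$. By (A), both $H_i$ and $H_{i+1}$ separate $P_i$ from $P_{i+2}$. Hence
$$P_i\cap P_{i+2}=W_i\cap W_{i+1}.\tag{3}$$

We first show that the sets (3) have dimension $d-2$. By symmetry, suppose that this fails for $W_2\cap W_3$. Let $C$ be defined by the facet inequalities of $P_3$ whose facets meet $W_2$ in dimension $d-2$. Then $C\cap H_2=W_2$. None of these inequalities determines $W_2$ or $W_3$, so $C$ contains $P_2$, $P_3$ and $P_4$ by Lemma 1. The convex sets $P_2$ and $P_3\cup P_4$ lie on opposite sides of $H_2$. By Lemma 2, $K=P_2\cup P_3\cup P_4$ is convex.

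The interiors of $K$ and $P_1$ are disjoint. A hyperplane separating them contains $W_1$, so it is $H_1$. By (A), $P_0$ lies on the side of $P_1$, while $P_4\subseteq K$ lies on the other side. By (B), $H_4=H_1$. Therefore
$$W_4\cup W_1=(P_0\cup P_1)\cap H_1$$
is convex. Either the relative interiors of $W_1$ and $W_4$ meet, or Lemma 1 applies to them within $H_1$. In both cases $\dim(W_1\cap W_4)\ge d-2$. But $W_1\cap W_4\subseteq P_2\cap P_4=W_2\cap W_3$, a contradiction.

Thus the set (3) spans the $(d-2)$-flat $L_i=H_i\cap H_{i+1}$. By (A), $H_{i+3}$ also separates $P_i$ from $P_{i+2}$, so
$$L_i\subseteq H_{i+3}.$$
In particular $L_0$ lies in $H_0$, $H_1$ and $H_3$. Since $H_0\ne H_1$, we may assume $H_3\ne H_0$, reversing the cycle if necessary. The flat $L_2$ also lies in $H_0$ and $H_3$, so $L_2=L_0$. Hence $L_0\subseteq H_2$, which gives $L_0=L_1\subseteq H_4$. So all five hyperplanes contain $L_0$.

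Finally, a $d$-polytope has at most two facet hyperplanes through a given $(d-2)$-flat. Indeed, the affine functions that vanish on the flat and are positive at a fixed interior point lie in an open half-plane. Among any three of them, one is a nonnegative combination of the other two.

Now the path $P_0,P_1,P_2$ determines $L_0$. The wall $W_2$ is the only facet of $P_2$, other than $W_1$, whose hyperplane contains $L_0$. This determines $P_3$, and then $P_4$ is determined in the same way. □

**Lemma 5.** *Fix $C>0$. Let $G$ be a subgraph of a merging graph, with $k$ vertices and maximum degree at most $C\sqrt k$. Then $G$ has $o(k^2)$ 4-cycles, uniformly in the packing and its dimension.*

**Proof.** Color each edge of $G$ by its hyperplane. The edges of color $H$ form a matching, say of size $a_H$. Let $H^+$ and $H^-$ be the sets of their endpoints on the two sides of $H$. By Lemma 3(b), a 4-cycle using the color $H$ has the form
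$$P,Q,R,S\qquad\text{with } P,S\in H^+,\tag{4}$$
where $Q$ and $R$ are the partners of $P$ and $S$ in the matching. The cycle is determined by $H$ and the edge $PS$. By (2), at most $a_H^{3/2}$ 4-cycles use $H$.

Fix $\delta>0$, and call $H$ *large* if $a_H\ge\delta k$. Since $\sum_Ha_H\le Ck^{3/2}$, there are at most $C\sqrt k/\delta$ large colors. At most $C\sqrt\delta\,k^2$ 4-cycles use a color that is not large. As $\delta$ is arbitrary, it suffices to prove that the number $T$ of 4-cycles using a large color is $o(k^2)$.

Put $s=\lceil\sqrt k\rceil$. We define a tripartite graph $\Gamma$. Its vertices are two copies $P',P''$ of each vertex $P$ of $G$, and the pairs $(H,j)$ with $H$ large and $1\le j\le s$. We join

* $P'$ to $(H,j)$ if $P\in H^+$;
* $R''$ to $(H,j)$ if $R\in H^-$;
* $P'$ to $R''$ if $P$ and $R$ are distinct and have a common neighbor in $G$.

The graph $\Gamma$ has $\Theta(k)$ vertices. By Lemma 3(d), an edge $P'R''$ lies in at most $2s$ triangles, so $\Gamma$ has $O(k^{5/2})$ triangles. By Theorem 1, some set of $o(k^2)$ edges meets them all.

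For each of the $T$ cycles, choose a large color $H$ and a labeling (4), and mark the $s$ triangles $P',R'',(H,j)$. The triple $(P,R,H)$ determines the cycle, so $sT$ distinct triangles are marked.

An edge $P'(H,j)$ lies in at most $C\sqrt k$ marked triangles, because $R$ must be a neighbor of the partner of $P$. The same bound holds for an edge $R''(H,j)$. So every edge of $\Gamma$ lies in $O(\sqrt k)$ marked triangles. It follows that $sT\le o(k^2)\cdot O(\sqrt k)$, that is, $T=o(k^2)$. □

The remaining count adapts the argument of Erdős and Simonovits [10] for graphs without 4-cycles and 5-cycles. Graphs with few such cycles are treated more generally in [7].

**Theorem 4.** *As $k\to\infty$, uniformly in $d$,*
$$M(k,d)\le(1+o(1))(k/2)^{3/2}.$$

**Proof.** Take a merging graph with $k$ vertices and fix $C>0$. Delete all edges at vertices of degree greater than $C\sqrt k$. By (2), at most $3k^{3/2}/C$ edges are lost. Let the remaining graph $G$ have $e$ edges and average degree $D=2e/k$.

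Let $N(u)$ be the set of vertices other than $u$ that have a common neighbor with $u$ in $G$. Let $q(u)$ be the number of 4-cycles through $u$. By Lemma 3(c),
$$|N(u)|=\sum_{w\sim u}(\deg w-1)-q(u).$$
Multiply by $\deg u$ and sum over $u$. Theorem 2, inequality (2) and Lemma 5 give
$$\sum_u\deg u\,|N(u)|\ \ge\ kD^3-3k^2-C\sqrt k\sum_uq(u)\ =\ kD^3-o(k^{5/2}).\tag{5}$$

On the other hand, summing over the edges $uv$,
$$\sum_u\deg u\,|N(u)|=\sum_{uv}\bigl(|N(u)|+|N(v)|\bigr)\le ek+\sum_{uv}|N(u)\cap N(v)|.\tag{6}$$
A vertex of $N(u)\cap N(v)$ lies opposite $uv$ on a closed walk of length five. This walk is a 5-cycle, since there are no triangles. So the last sum in (6) is at most five times the number of 5-cycles. By Lemma 4, this is at most the number of paths with two edges, which is less than $k^2$.

Comparing (5) and (6) yields $kD^3\le k^2D/2+o(k^{5/2})$. Hence $D\le(1+o(1))\sqrt{k/2}$, and $e\le(1+o(1))(k/2)^{3/2}$. Since $C$ can be arbitrarily large, the theorem follows. □

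## 6. Constructions

Let $X\subseteq\mathbb R^d$ be a finite set of *points*. Let $\mathcal L$ be a family of subsets of $X$, called *lines*, such that each line has at least two points and two lines share at most one. The lines need not be straight. We call $(X,\mathcal L)$ *admissible* if the following hold.

1. For each line $L$, some affine function vanishes on $L$ and is positive on $X\setminus L$.
2. For each line $L$ and each $x\in L$, some affine function $f_{x,L}$ is positive on $L\setminus\{x\}$, and vanishes at $x$ and on every other line through $x$.

We shall place a small simplex at each point, so that it completes a truncated corner of one larger polytope for each line through that point.

**Theorem 5.** *The point–line incidence graph of an admissible pair in $\mathbb R^d$ is the merging graph of a packing of polytopes in $\mathbb R^d$.*

**Proof.** Fix $x\in X$ and take it as the origin. Let $L_1,\dots,L_r$ be the lines through $x$, and let $U=\bigcup_iL_i\setminus\{x\}$. The linear forms $y_i=f_{x,L_i}$ are independent, as evaluation at one point of each $L_i\setminus\{x\}$ shows. Their sum $s=y_1+\dots+y_r$ is positive on $U$.

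Extend them to a basis $y_1,\dots,y_d$ of the linear forms, scaled so that $|y_j|<s/(2d)$ on $U$ for $j>r$. Put
$$h_j=y_j-\frac{s}{2d}\quad(1\le j\le d),\qquad h_0=-(h_1+\dots+h_d)=-\frac s2-\sum_{j>r}y_j .$$
Since $h_1+\dots+h_r=(1-\frac r{2d})s$, the forms $h_1,\dots,h_d$ are again a basis. By construction,
$$h_i>0\quad\text{and}\quad h_j<0\ \ (0\le j\le d,\ j\ne i)\qquad\text{on } L_i\setminus\{x\}.\tag{7}$$
For $\varepsilon>0$, the set $Q_x=\{h_0\le\varepsilon,\dots,h_d\le\varepsilon\}$ is a $d$-simplex that shrinks to $x$ as $\varepsilon\to0$. Let $W_{x,L_i}$ be its facet $h_i=\varepsilon$.

Carry this out at every point, with the same $\varepsilon$, and define
$$P_L=\operatorname{conv}\bigcup_{x\in L}W_{x,L}\qquad(L\in\mathcal L).$$

Return to the notation at $x$, and let $L=L_i$. For small $\varepsilon$, (7) shows that $h_i>\varepsilon$ and $h_j<0$ $(j\ne i)$ on each $W_{u,L}$ with $u\in L\setminus\{x\}$. So $P_L$ is $d$-dimensional and lies in $\{h_i\ge\varepsilon\}$. Both $P_L$ and $Q_x$ lie in $C=\{h_j\le\varepsilon \text{ for all } j\ne i\}$, and $C\cap\{h_i=\varepsilon\}=W_{x,L}$. Thus their interiors are disjoint, and their union is convex by Lemma 2.

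If $L'$ is another line through $x$, then $P_{L'}\subseteq\{h_i\le\varepsilon\}$. So $P_L$ and $P_{L'}$ have disjoint interiors. They are not mergeable, by Lemma 3(a).

The remaining pairs correspond to two points, to a line and a point outside it, or to two disjoint lines. As $\varepsilon\to0$, $Q_x$ tends to $\{x\}$ and $P_L$ tends to $\operatorname{conv}L$. By condition 1, the two limits are disjoint in each of these cases. Hence so are the two polytopes, for small $\varepsilon$. □

To obtain many lines through each point in low dimension, we use polynomial interpolation.

**Proposition 2.** *Let $n,K\ge2$ be integers, let $t\ge2$ be even, and put $D=\binom{n-1+t}{t}$. In dimension $\binom{n+t}{t}-1$ there is a packing with $k_0\le(K^2Dtn)^n$ members and at least $(1-2/K)Dk_0$ mergeable pairs.*

**Proof.** Put $R=KD$ and $N=KRtn$, and consider the grid
$$X=\{0,\dots,R-1\}\times\{0,\dots,N-1\}^{n-1}.$$
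There are $D$ directions $v=(1,a_1,\dots,a_{n-1})$ with nonnegative integers $a_j$ of sum at most $t$. For each of them and each $b\in\{0,\dots,N-Rt-1\}^{n-1}$, take the line
$$\{(0,b)+iv:\ i=0,\dots,R-1\}.$$
It is the intersection of $X$ with a straight line.

Embed $X$ by means of all nonconstant monomials of degree at most $t$. Affine functions on the image are then polynomials of degree at most $t$ on the grid. The squared distance to a straight line verifies condition 1.

For condition 2, use coordinates $z_0,\dots,z_{n-1}$. Put $w_j=z_j$ for $j\ge1$ and $w_0=tz_0-\sum_{j\ge1}z_j$. Given $v$, put $a_0=t-\sum_{j\ge1}a_j$ and
$$p_v(z)=\prod_{j=0}^{n-1}\ \prod_{l=0}^{a_j-1}(w_j-lz_0).$$
This is the homogenized Lagrange polynomial of the simplex lattice [8], up to a positive factor. It has degree $t$ and is positive at $v$. It vanishes at every other direction $v'$, because $a'_j<a_j$ for some $j$. As $t$ is even, $p_v(z-x)$ serves as $f_{x,L}$ for a line $L$ of direction $v$.

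Theorem 5 now applies. There are $D(N-Rt)^{n-1}\le|X|/K$ lines, so $k_0\le(1+1/K)|X|\le N^n$. The number of incidences is
$$D|X|\Bigl(1-\frac1{Kn}\Bigr)^{n-1}\ge\Bigl(1-\frac1K\Bigr)D|X|\ge\Bigl(1-\frac2K\Bigr)Dk_0.\qquad\square$$

**Theorem 6.**

(a) *If $k\to\infty$ and $d\ge k/2$, then $M(k,d)=(1+o(1))(k/2)^{3/2}$.*

(b) *For every $\eta>0$ there is $C$ such that $(1-\eta)dk\le M(k,d)<dk$ whenever $d\ge2$ and $k\ge d^{C\log d}$.*

(c) *For every integer $n\ge2$ there are $c_n,C_n>0$ such that $M(k,d)\ge c_nd^{1-1/n}k$ whenever $k\ge C_nd^n$.*

**Proof.** The upper bounds are Theorems 3 and 4.

(a) Let $q$ be the largest prime with $2(q^2+q+1)\le k$. By the prime number theorem, $q\sim\sqrt{k/2}$. Place the points of a projective plane of order $q$ at the vertices of a simplex of dimension $q^2+q<k/2$. Every function on these points is affine, so the plane is admissible. Theorem 5 gives $(q+1)(q^2+q+1)\sim(k/2)^{3/2}$ mergeable pairs.

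(b) Fix an integer $K\ge\max(2,5/\eta)$. A grid of $\ell^d$ cubes has $(1-1/\ell)d\ell^d$ mergeable pairs. Copies of such grids settle any bounded range of $d$, provided $C$ is large enough. So we may assume $d+1\ge\binom{2K+2}{2}$.

Let $t$ be the largest even integer with $\binom{(K+1)t}{t}\le d+1$. Let $n$ be the largest integer with $\binom{n+t}{t}\le d+1$. Then $n\ge Kt$, and the number $D$ of Proposition 2 satisfies
$$D\le d<\binom{n+1+t}{t}=D\cdot\frac{n+t}{n}\cdot\frac{n+1+t}{n+1}\le\Bigl(1+\frac1K\Bigr)^2D.$$
Moreover $t\le\log_2(d+1)$, and the maximality of $t$ gives
$$(n/t)^t\le d+1<\binom{(K+1)(t+2)}{t+2}\le(3K+3)^{2t}.$$
Thus $n=O_K(\log d)$, and the packing of Proposition 2 has $\log k_0=O_K((\log d)^2)$. For $k\ge Kk_0$, taking $\lfloor k/k_0\rfloor$ copies of it yields
$$M(k,d)\ge\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac2K\Bigr)\Bigl(1+\frac1K\Bigr)^{-2}dk\ge(1-\eta)dk.$$

(c) For bounded $d$, a row of cubes suffices. Otherwise take $K=4$ and the largest even $t$ with $\binom{n+t}{t}\le d+1$. Then $t=\Theta(d^{1/n})$, $D=\Theta(d^{1-1/n})$ and $k_0=O(d^n)$, with constants depending on $n$. Taking $\lfloor k/k_0\rfloor$ copies proves the claim. □

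## 7. Packings of simplices

In Theorem 5, the members corresponding to points are simplices. The last result shows that the dense packings of Section 6 cannot consist of simplices alone. The induction on matching cuts is due to Graham [15].

**Proposition 3.** *In any dimension, a packing of $k$ simplices has at most $\frac12k\log_2k$ mergeable pairs. Equality holds for the $2^d$ simplices $\operatorname{conv}\{0,\pm e_1,\dots,\pm e_d\}$, one for each choice of signs.*

**Proof.** We use induction on $k$. We may assume that there is a pair $P\sim Q$. Let $x$ be the vertex of $P$ opposite their wall, and let $S$ be the set of members having $x$ as a vertex. Then $P\in S$ and $Q\notin S$.

A member of $S$ has at most one neighbor outside $S$, since the wall must be its facet opposite $x$. Next, let $R\notin S$ have a neighbor $P'\in S$. Then $x$ lies strictly beyond $H(R,P')$, as seen from $R$. By (A), no other neighbor of $R$ contains $x$. So the edges leaving $S$ form a matching.

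Let $a=\min(|S|,k-|S|)$. By induction, the number of edges is at most
$$\tfrac12a\log_2a+\tfrac12(k-a)\log_2(k-a)+a.$$
This is at most $\frac12k\log_2k$, because the binary entropy of $a/k\le\frac12$ is at least $2a/k$. In the example, two simplices differing in one sign have a simplex as their union, which gives $d2^{d-1}$ pairs. □
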